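# CVaR-Optimal Dynamic Pricing with a Finite Price List Is PSPACE-Complete, Even for Uniform Willingness-to-Pay

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm that sells a fixed stock over a finite horizon can maximize expected revenue with a small dynamic program. Gönsch, Hassler, and Schur (2018) replaced the expectation by Conditional Value-at-Risk (CVaR), solved the one-unit case, and proposed algorithms for arbitrary capacity. We determine how far exact algorithms can go in their discrete-price model, which has one product, i.i.d. uniform willingness-to-pay, and the same finite price list in every period. With the horizon given in unary and the prices and probability level in binary, deciding whether the optimal CVaR reaches a given value is PSPACE-complete. Under the Exponential Time Hypothesis, the exponent of the running time must grow linearly in the capacity, which matches the standard upper bound. Without any complexity assumption, the number of linear pieces in their value function can be exponential in the capacity. The hard instances have very finely spaced prices and a probability level close to one. The results therefore limit exact and high-precision optimization, but not approximation to a fixed additive error.

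**Keywords:** Revenue Management, Dynamic Pricing, Conditional Value-at-Risk, Computational Complexity

## 1 Introduction

In the basic model of dynamic pricing, a firm offers $C$ units to $T$ successive customers and may change the price after each of them. A risk-neutral firm needs to know only the remaining time and stock, so its optimal policy fits into a table with $TC$ entries. A firm that runs the sale only once may care more about the bad outcomes. CVaR expresses this concern by averaging revenue over the worst $\alpha$-fraction of outcomes.

Gönsch et al. (2018) show that CVaR leaves the one-unit problem simple: under concavity assumptions, the firm holds one price for a while and then follows the risk-neutral policy. For more units, they use a recursion whose state includes the probability level. Their Algorithm B is designed to evaluate this recursion for uniform willingness-to-pay (WTP) and finitely many prices, without discretizing the level. This raises the question of whether some refinement could solve the discrete-price problem exactly in polynomial time.

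There is reason to hope so. Demand is linear and stationary, and an instance consists only of $T$, $C$, $\alpha$, and a list of prices. Hardness proofs for risk-averse Markov decision processes (MDPs) assign different actions to different states and choose rewards and transition probabilities separately. None of this is possible here.

We show that the problem is PSPACE-complete nonetheless, when the prices and $\alpha$ are part of the input in binary. Unless P = PSPACE, no polynomial-time rule posts optimal prices. For fixed capacity, the problem is solvable in time $N^{O(C)}$, where $N$ is the input length, and under the Exponential Time Hypothesis (ETH) the exponent cannot be reduced to $o(C)$. We also construct instances of size polynomial in $C$ on which the value function of Gönsch et al. has at least $2^{C/4-2}$ linear pieces.

The main idea is to let the opportunity cost of stock assign a small cluster of prices to each unit. The timing of sales then supplies the random moves of a game, and exact near-ties between prices supply the firm's moves.

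Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 states the lower bounds, Section 5 builds the instances, and Section 6 concludes. All proofs are in the supplement after the references.

## 2 Literature review

### 2.1 Risk-averse dynamic pricing

The risk-neutral model goes back to Gallego and van Ryzin (1994). Levin et al. (2008) control the probability of missing a revenue target, and Li and Zhuang (2009) obtain structural results for utility functions. Gönsch et al. (2018) optimize the CVaR of total revenue by means of the decomposition of Pflug and Pichler (2016). Hau et al. (2023) later showed that, in general MDPs, optimizing inside this decomposition can overestimate the optimal CVaR. The alternative of tracking accumulated revenue (Bäuerle and Ott 2011) is exact. We know of no earlier hardness result for the pricing model.

### 2.2 Complexity of risk-averse MDPs

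Mannor and Tsitsiklis (2011) prove that mean-variance optimization is NP-hard, by asking whether total reward can be made constant. Haase and Kiefer (2015) prove that maximizing the probability of staying within a budget is PSPACE-complete for acyclic MDPs. They reduce from the quantified subset-sum problem of Travers (2006). For the CVaR of accumulated weight in MDPs with cycles, Piribauer and Baier (2020) prove Positivity-hardness with integer weights and give a pseudo-polynomial algorithm for nonnegative weights. All these lower bounds construct a state graph for the purpose, so they do not apply to stationary pricing.

We borrow the constant-total question from Mannor and Tsitsiklis. From Haase and Kiefer we borrow the idea of turning a one-sided threshold into an equality test through a small linear incentive, analyzed to first order. Our contribution is to realize such a game with uniform demand and a single price list, although the CVaR optimizer chooses the threshold itself.

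## 3 Modeling CVaR with a finite price list

### 3.1 Setting and notation

There are $T$ periods and $C\le T$ units. In each period with stock left, the firm posts a price $r$ from a list of $m$ rational prices in $(0,1)$. WTP is i.i.d. uniform on $[0,1]$, so a sale occurs with probability $q=1-r$. We describe the list by its set $Q$ of sale probabilities.

A policy maps each history of sales and non-sales to a price. As in the recursion of Gönsch et al. and in their Section 6.2, prices may thus depend on when earlier units were sold. Total revenue is denoted by $R$.

The horizon is encoded in unary, so that the risk-neutral problem is polynomial. The prices and $\alpha\in(0,1]$ are fractions of binary integers.

### 3.2 Risk-neutral dynamic pricing

Let $V_{t,c}$ be the optimal expected revenue with $t$ periods and $c$ units left. It is convenient to count forward as well. In *state* $(s,j)$, the $j$-th unit is on sale in the $s$-th period, so $t=T-s+1$ and $c=C-j+1$. Define the *ideal sale probability*

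$$x_{s,j}=\tfrac12\,(1-V_{t-1,c}+V_{t-1,c-1}).$$

Using $q$ and then continuing optimally yields $V_{t-1,c}+x_{s,j}^2-(q-x_{s,j})^2$. The *regret* of $q$ is therefore

$$\rho_{s,j}(q)=(q-x_{s,j})^2-\min_{q'\in Q}(q'-x_{s,j})^2 .$$

Telescoping gives the standard identity

$$\mathbb E R=V_{T,C}-\mathbb E\sum\rho, \tag{1}$$

where the sum runs over the periods with stock left. It also holds for policies that use prices outside the list, whose regret may be negative.

### 3.3 Problem statement

By Rockafellar and Uryasev (2002),

$$\alpha\,\mathrm{CVaR}_\alpha(R)=\max_\eta\ \bigl\{\mathbb E\min(R,\eta)-(1-\alpha)\eta\bigr\}, \tag{2}$$

and the maximum is attained at a value that $R$ takes. Let OPT be the largest CVaR of any policy. Randomization does not help, since the objective is an expectation for fixed $\eta$.

The following upper bounds are routine consequences of tracking revenue, and we include them for comparison.

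**Proposition 1** *OPT can be computed in polynomial space. It can also be computed with $O(TC(m+1)^{2C+1})$ arithmetic operations. For $\omega\in(0,1]$, a policy with CVaR at least $\mathrm{OPT}-\omega$ can be found with $O(mTC^3/\omega)$ operations.*

### 3.4 The recursion over probability levels

Equation (8) of Gönsch et al., restricted to the list, reads

$$U_{t,c}(\alpha)=\max_r\ \min\bigl\{q\,(r\alpha_1+U_{t-1,c-1}(\alpha_1))+(1-q)\,U_{t-1,c}(\alpha_0)\bigr\}. \tag{3}$$

The minimum is over $\alpha_0,\alpha_1\in[0,1]$ with $q\alpha_1+(1-q)\alpha_0=\alpha$, and $U_{t,c}=0$ if $t=0$ or $c=0$. The function $U_{T,C}$ is convex and piecewise linear, and it is intended to equal $\alpha\cdot\mathrm{OPT}$.

**Remark 1** The overestimate found by Hau et al. (2023) already occurs in this model. Take $T=C=2$, $\alpha=1/2$, and the prices $0.2$ and $0.5$. Then $U_{1,c}(\alpha)=\max\{0,\ 0.2(\alpha-0.2),\ 0.5(\alpha-0.5)\}$. With opening price $0.2$, the minimum in (3) uses masses $0.04,\ 0.26,\ 0.20$ at slopes $0,\ 0.2,\ 0.4$. Hence $U_{2,2}(1/2)\ge0.132$.

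The four policies that open with $0.2$ have $\alpha\,\mathrm{CVaR}_\alpha$ equal to $0.120$, $0.128$, $0.092$, and $0.080$. Those that open with $0.5$ give $0.080$ or $0.125$. We therefore treat OPT and (3) separately.

## 4 Limits of exact optimization

**Proposition 2** *Consider uniform WTP and a finite price list, encoded as in Section 3.1.*

*(a) Deciding whether $\mathrm{OPT}\ge v$ for a given rational $v$ is PSPACE-complete.*

*(b) Unless P = PSPACE, no algorithm computes OPT to additive error $\omega$ in time polynomial in $N$ and $\log(1/\omega)$. Under the same assumption, no polynomial-time algorithm maps instances and histories to prices so that the resulting policy is always optimal.*

*(c) Under ETH, there is a constant $\chi>0$ such that, for every sufficiently large $C$ divisible by 4, no algorithm decides the problem in (a) for capacity $C$ in time $O(N^{\chi C})$.*

Each part limits one of the bounds in Proposition 1. Polynomial space is the exact complexity class, the factor $1/\omega$ cannot become polylogarithmic, and the exponent must be linear in $C$.

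**Proposition 3** *For every sufficiently large $n$, there is an instance with uniform WTP, capacity $C=4n+8$, and size polynomial in $n$ for which $U_{T,C}$ has at least $2^n$ linear pieces.*

Algorithm B represents $U_{T,C}$ by listing its sharp points. Any procedure that does so correctly needs time exponential in $C$ on these instances.

## 5 Construction of the hard instances

### 5.1 A constant-total game

The game has $n$ rounds. In round $i$, nature picks $0$ or a given integer $a_i\ge0$. The seller then picks from a given finite set $B_i$ of nonnegative integers containing $0$. A strategy *wins* if the total of all picks is the same whatever nature does.

**Lemma 1** *Deciding whether the seller can win is PSPACE-hard.*

The game prescribes no target. This matters because $\eta$ in (2) is free as well.

### 5.2 Overview

Fix a game. Adding empty rounds, we assume that $n$ exceeds a sufficiently large absolute constant. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ and do not depend on the game's numbers. Put

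$$C=4n+8,\quad w=C^2,\quad T=C^8,\quad \delta=T^{-2},\quad h=10Cw\delta,\quad M=1+\sum_i(a_i+\max B_i).$$

Unit $j$ receives a *cluster* of prices $1-z_j+\varepsilon a$, with *offsets* $a\in A_j$. Table 1 lists the offsets and a switch period $\sigma_j$ for each unit.

**Table 1: The units of round $i$ and the buffer**

| Unit $j$ | Role | Offsets $A_j$ | $\sigma_j$ |
|---|---|---|---|
| $4i-3$ | chance | $\{0,a_i\}$ | $5i-4$ |
| $4i-2$ | early guard | $\{0,M\}$ | $5i-3$ |
| $4i-1$ | choice | $B_i$ | $5i-1$ |
| $4i$ | late guard | $\{0,(n+1)M\}$ | $5i$ |
| $4n+1,\dots,C$ | buffer | $\{0\}$ | $1$ |

The *threshold rule* gives a chance or guard unit its larger offset in periods $s\le\sigma_j$ and offset $0$ afterwards.

A *pattern* is the sequence of sales and non-sales in the first $w$ periods. Let $\mathcal E$ be the set of patterns that sell all $C$ units. A pattern or history is flagged *early* if some early guard $j$ is sold by period $\sigma_j$. It is flagged *late* if some late guard $j$ is sold after period $\sigma_j$.

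In an unflagged pattern in $\mathcal E$, units $4i-2$, $4i-1$, and $4i$ must be sold in periods $5i-2$, $5i-1$, and $5i$. Unit $4i-3$ is sold in period $5i-4$ or $5i-3$, which represents nature's pick $a_i$ or $0$. All $2^n$ combinations occur. In the same way, the unflagged histories in state $(5i-1,4i-1)$ correspond one-to-one to nature's first $i$ picks. The offsets chosen at these histories define a strategy for the seller.

Let $S$ be the sum of the offsets of the units sold, and put $S_0=n(n+1)M$. Under the threshold rule, patterns in $\mathcal E$ satisfy

$$\begin{aligned}
S&\le (n-1)(n+1)M+nM+M-1<S_0 &&\text{if late},\\
S&=S_0+\text{the total of the game}&&\text{if unflagged},\\
S&\ge S_0+M&&\text{if early but not late}.
\end{aligned}\tag{4}$$

Define the weight $\kappa$ to be $0$, $\tfrac12$, and $1$ in these three cases, and $0$ outside $\mathcal E$. It will be the share of a pattern's probability that CVaR discards.

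### 5.3 The base list

Let $\mathbb P_0$ be the law of the pattern when unit $j$ sells with probability $z_j$ in every period. For a history $H$ that ends in state $(s,j)$ with $s\le w$, put

$$k_H=\mathbb E_0[\kappa\mid H,\ \text{sale in period } s].$$

This number depends only on $s$, $j$, and the two flags of $H$. It can therefore be computed in polynomial time by backward induction.

**Lemma 2** *Let $\tau\in(0,\delta)$. In time polynomial in $n$ and $\log(1/\tau)$, one can compute a rational list $Q$ and distinct elements $z_1,\dots,z_C\in Q\cap[5/(4T),\,3C/T]$ with the following properties. Every point of $[0,1]$ is within $3h$ of $Q$. Moreover, with $g_{s,j}=2(z_j-x_{s,j})$:*

*(a) In state $(s,j)$ with $s\le w$, every $q\in Q\setminus\{z_j\}$ has regret at least $2\delta^2$.*

*(b) In state $(s,j)$ with $s>w$, every $q\in Q$ below $z_j+w\delta$ has regret at least $2\delta^2$.*

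*(c) For chance and guard units, $g_{s,j}\ge\delta/2$ if $s\le\sigma_j$, and $g_{s,j}\le-\delta/2$ if $\sigma_j<s\le w$.*

*(d) For a choice unit $j$ and an unflagged history $H$ in state $(\sigma_j,j)$, we have $|g_{\sigma_j,j}-z_jk_H|\le\tau$.*

To first order, a price increase raises expected revenue at rate $g_{s,j}$ and discarded revenue at rate $z_jk_H$. The buffer makes the second rate tiny, so (c) enforces the threshold rule. By (d), the two rates cancel exactly where the seller moves in the game.

### 5.4 The final instance

Put $\gamma=\delta T^{-w}/4$ and apply Lemma 2 with $\tau=\gamma/(4nM)$. Replace each price $1-z_j$ by its cluster, where $\varepsilon=(TM)^{-c_1w}$ for a sufficiently large absolute integer $c_1$. Set

$$\alpha=1-\mathbb E_0\kappa .$$

**Lemma 3** *This instance, together with rationals $v$ and $\omega>0$, can be computed from the game in polynomial time so that the following holds. If the seller can win, then $\mathrm{OPT}\ge v+\omega$ and every optimal policy defines a winning strategy. Otherwise, $\mathrm{OPT}\le v-\omega$.*

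Once the linear effects have cancelled, the firm is left to minimize the mean absolute deviation of $S$ over the unflagged patterns. This deviation vanishes precisely for winning strategies.

## 6 Conclusions

Replacing expected revenue by CVaR moves dynamic pricing with a finite price list from polynomial time to PSPACE-completeness. One product and stationary linear demand suffice.

### 6.1 Managerial implications

The resolution of the prices matters in addition to their number. If all prices are multiples of $1/d$, tracking revenue gives an exact optimum with $O(mTC^2d)$ operations. Tracking the probability level can overstate the attainable CVaR (Remark 1) and does not avoid exponential growth for general lists (Proposition 3). Rounding revenue is thus a well-founded way to obtain a tractable model.

### 6.2 Extensions

The level can be any fixed rational $\bar\alpha\in(0,1)$ if one customer may have a different distribution. Take $n$ so large that $\alpha\ge\bar\alpha$. Add an opening customer whose WTP is $C$ with probability $1-\bar\alpha/\alpha$ and $0$ otherwise, and add the price $C$ to the list.

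In later periods, this price has sale probability $0$ and satisfies the regret bounds of Lemma 2, so the proofs are unchanged. The branch without an opening sale has probability $\bar\alpha/\alpha$. Hence $\mathrm{CVaR}_{\bar\alpha}$ is at most the $\mathrm{CVaR}_\alpha$ of that branch, with equality for the opening price $C$.

### 6.3 Future research

We have not determined the complexity for a fixed level, such as $\alpha=0.05$, with fully stationary demand. Nor do our results cover a continuum of prices. In particular, we do not know whether (3) is exact for uniform WTP when all prices in $[0,1]$ are allowed.

## Supplement

### S.1 Proof of Proposition 1

The least expected shortfall below a target $\eta$ satisfies

$$W_{t,c}(\eta)=\min_r\bigl\{(1-r)W_{t-1,c-1}(\eta-r)+rW_{t-1,c}(\eta)\bigr\},$$

with $W_{t,c}(\eta)=\eta^+$ if $t=0$ or $c=0$. By (2), OPT is the maximum of $\eta-W_{T,C}(\eta)/\alpha$ over sums $\eta$ of at most $C$ prices.

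All numbers have polynomial length, so depth-first evaluation uses polynomial space. At most $(m+1)^{2C}$ different targets occur, which gives the second bound.

For the third bound, round each sale's revenue down to a multiple of $\omega/C$ and keep the sale probabilities. Revenue changes by at most $\omega$ on every path, and only $O(C^2/\omega)$ positive targets remain. ∎

### S.2 Proof of Lemma 1

Deciding the truth of a quantified Boolean formula in 3-CNF is PSPACE-complete (Stockmeyer and Meyer 1973). Given such a formula, we let the two players set bits in the following order:

- Nature sets $e_0$ and $e_1$.
- The variables are processed in quantifier order. For an existential variable $k$, the seller sets literal bits $\ell_k^+$ and $\ell_k^-$. For a universal variable $k$, nature sets $u_k$, and then the seller sets $\ell_k^+$, $\ell_k^-$, and $f_k$.
- The seller sets two fresh bits $f,f'$ for each clause.

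Consider the equations

$$\begin{aligned}
\ell_k^++\ell_k^--e_0-e_1&=0&&\text{for each variable},\\
2\ell_k^++f_k-u_k-e_0-e_1&=0&&\text{for each universal variable},\\
e_1+f+f'-\ell-\ell'-\ell''&=0&&\text{for each clause with literal bits }\ell,\ell',\ell''.
\end{aligned}$$

If $e_0=e_1$, the seller satisfies them by taking $f_k=u_k$ and setting all her other bits to $e_0$.

If $e_0\ne e_1$, the first two families say that the literal bits form an assignment with $\ell_k^+=u_k$ for universal $k$. A clause equation can then be met exactly if the clause has a true literal (when $e_1=1$) or a false literal (when $e_1=0$). Complementing all variables exchanges these two cases. Thus the seller can always satisfy all equations if and only if the formula is true.

Let $F$ be the sum of the left-hand sides, weighted by distinct powers of 10, with the lowest powers on the clauses. Each left-hand side is an integer in $[-3,3]$, so $F=0$ exactly if all equations hold. The highest power attached to a bit determines the sign of its coefficient in $F$. This sign is positive for the seller's bits and negative for nature's.

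In every equation, the coefficients sum to zero. Hence $F$ vanishes both when all bits are 0 and when all bits are 1. It follows that $F\ge0$ if nature plays only zeros, and $F\le0$ if nature plays only ones. A strategy that makes $F$ constant must therefore make it zero.

Finally, a seller's bit with coefficient $a$ is a pick from $\{0,a\}$. A bit $u$ of nature with coefficient $-a$ is the pick $a(1-u)$. The total of the picks is $F$ plus a constant, and empty moves restore alternation. ∎

### S.3 Properties of the ideal sale probabilities

Let $\xi_{s,j}$ be the ideal sale probability when all prices in $[0,1]$ are allowed. Call a list *dense* if every point of $[0,1]$ is within $4h$ of it.

**Lemma 4** *(a) The number $\xi_{s,j}$ is nondecreasing in $s$. For $s\le w$,*

$$\frac{3}{2T}\le\xi_{s,j}\le\frac{5C}{2T},\qquad \delta\le\xi_{s+1,j}-\xi_{s,j}\le3C\delta,\qquad \xi_{1,j}-\xi_{1,j+1}\ge\frac1{2T}\quad(j<C).$$

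*(b) For a dense list, $|x_{s,j}-\xi_{s,j}|\le16Th^2=o(\delta)$ in all states.*

*(c) For two dense lists at Hausdorff distance $d\le h$, we have $|x_{s,j}-x'_{s,j}|\le11Thd$ in all states, where $Th=o(1)$.*

*Proof.* (a) With unrestricted prices, put $v_{t,c}=1-V_{t,c}+V_{t,c-1}$ and $v_{t,0}=0$. Then $\xi_{s,j}=v_{T-s,c}/2$ with $c=C-j+1$. For $c\ge1$,

$$v_{0,c}=1,\qquad v_{t+1,c}=\phi(v_{t,c},v_{t,c-1}),\qquad \phi(a,a')=a-\frac{a^2-a'^2}{4}.$$

The map $\phi$ sends $[0,1]^2$ into $[0,1]$, so the ideal probability is always feasible. It is also nondecreasing in both arguments on $[0,2]^2$. By induction, $v_{t,c}$ is nondecreasing in $c$, and hence nonincreasing in $t$.

Let $\theta_0=0$ and $\theta_c=2+\sqrt{4+\theta_{c-1}^2}$. Then $\theta_c^2-\theta_{c-1}^2=4\theta_c$, $\theta_1=4$, and $2\le\theta_c-\theta_{c-1}\le4$. In particular,

$$\phi(\theta_c\mu,\theta_{c-1}\mu)=\theta_c(\mu-\mu^2).$$

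We claim that $v_{t,c}\le\theta_c/(t+4)$, which is clear for $t=0$. The step to $t+1$ is trivial if $\theta_c\ge t+5$. Otherwise it follows from monotonicity with $\mu=1/(t+4)$, because $\mu-\mu^2\le1/(t+5)$.

Monotonicity also gives $v_{t,c}\ge\theta_c\mu_t$, where $\mu_0=1/\theta_C$ and $\mu_{t+1}=\mu_t-\mu_t^2$. From $1/\mu_{t+1}=1/\mu_t+1/(1-\mu_t)$, we obtain first $1/\mu_t\ge t+4$ and then $1/\mu_t\le4C+t+\ln(t+2)$.

For $T-w-1\le t\le T$, it follows that $v_{t,c}=(\theta_c/T)(1+O(w/T))$. This gives the first and third estimates. The second follows from

$$\xi_{s+1,j}-\xi_{s,j}=\tfrac18\bigl(v_{T-s-1,c}^2-v_{T-s-1,c-1}^2\bigr)=\bigl(\theta_c/2+O(C^2w/T)\bigr)\delta .$$

(b) In every state, use the list element nearest to $\xi_{s,j}$. By (1) for unrestricted prices, this loses at most $T(4h)^2$ from any starting state.

(c) In every state, use an element $q$ of the first list within $d$ of an optimal element $q'$ of the second. By (b), $|q'-x'_{s,j}|\le5h$. The regret of $q$ relative to the second list is thus at most $d(10h+d)\le11hd$. Now (1) and symmetry give $|V_{t,c}-V'_{t,c}|\le11Thd$. ∎

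### S.4 Proof of Lemma 2

Choose a rational $\bar z_j$ within $\delta/100$ of $\xi_{\sigma_j,j}$ for choice units, and within $\delta/100$ of $(\xi_{\sigma_j,j}+\xi_{\sigma_j+1,j})/2$ for all other units. Choose a rational $z_j^+$ within $\delta/100$ of $\xi_{w,j}+\xi_{w+1,j}-\bar z_j$. Iterating $\phi$ with $O(T)$ binary digits computes such numbers in polynomial time.

Let $Z$ be the box of vectors $z$ with $|z_j-\bar z_j|\le\delta/20$ for choice units and $z_j=\bar z_j$ otherwise. For $z\in Z$, let $Q(z)$ consist of all $z_j$, all $z_j^+$, and those multiples of $h$ in $(0,1)$ that are at distance at least $h$ from every $\bar z_j$.

Lemma 4(a) gives the stated range of $z_j$, as well as

$$w\delta\le z_j^+-z_j\le0.7h .$$

It also shows that the intervals $(\bar z_j-h,\bar z_j+h)$ are disjoint. The $j$-th of them meets $Q(z)$ only in $z_j$ and $z_j^+$. Every point of $[0,1]$ is within $3h$ of $Q(z)$, so $x_{s,j}=\xi_{s,j}+o(\delta)$.

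**Properties (a)–(c) hold for every $z\in Z$.** Let $s\le w$. Then $|x_{s,j}-z_j|\le3Cw\delta+\delta\le h/3$. Every list element other than $z_j$ and $z_j^+$ is at distance at least $h/2$ from $x_{s,j}$, so its regret is at least $h^2/4-h^2/9\ge2\delta^2$. Furthermore,

$$z_j^++z_j-2x_{s,j}\ge\xi_{w+1,j}-\xi_{w,j}-\delta/10\ge\delta/2 .$$

The regret of $z_j^+$ is therefore at least $(z_j^+-z_j)\delta/2\ge2\delta^2$. This proves (a).

For $s>w$, we similarly have $2x_{s,j}-z_j-z_j^+\ge\delta/2$. A list element $q<z_j+w\delta$ satisfies $q\le z_j$. Its regret is at least $(z_j^+-q)(2x_{s,j}-q-z_j^+)\ge2\delta^2$, which proves (b).

For a chance or guard unit, $z_j$ lies between $\xi_{\sigma_j,j}$ and $\xi_{\sigma_j+1,j}$, at distance at least $0.49\delta$ from both. This gives (c).

**Property (d) follows from a fixed point.** The probability of selling the eight buffer units at their cluster prices within $w$ periods is at most

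$$b:=(3Cw/T)^8=3^8T^{-5}.$$

Hence $k_H\le b$ whenever $j\le4n$. For a choice unit $j$, let $k_j(z)$ be the common value of $k_H$ in (d), and define

$$\Psi_j(z)=x_{\sigma_j,j}(z)+\tfrac12z_jk_j(z).$$

For other units, put $\Psi_j(z)=\bar z_j$. Then $\|\Psi(z)-\bar z\|_\infty\le\delta/50$, so $\Psi$ maps $Z$ into itself.

Coupling the at most $w$ sale trials gives $|k_j(z)-k_j(z')|\le w\|z-z'\|_\infty$. With Lemma 4(c), the Lipschitz constant of $\Psi$ is at most $11Th+b+3Cw/T\le1/2$.

Iterate $\Psi$ from $\bar z$, rounding the choice coordinates to accuracy $\tau/200$. The iterates stay in $Z$. After $O(\log(1/\tau))$ steps, $\|z-\Psi(z)\|_\infty\le\tau/2$. Since $g_{\sigma_j,j}-z_jk_j=2(z_j-\Psi_j(z))$, this is (d). ∎

### S.5 Proof of Lemma 3

From now on, $V$ and $\rho$ refer to the final list, while $g_{s,j}$ keeps its value from Lemma 2. The letter $K$ denotes a bound of the form $(TM)^{O(w)}$ that does not depend on $\varepsilon$ and may grow between occurrences. The constant $c_1$ is fixed last. Put $\eta_j=\sum_{l\ge j}(1-z_l)$.

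#### S.5.1 Preliminary estimates

The final list is within Hausdorff distance $\varepsilon(n+1)M$ of the base list. Lemmas 2 and 4(c) therefore give three facts.

- **F.1.** For $s\le w$, prices outside the cluster of the unit on sale have regret at least $\delta^2$.
- **F.2.** For $s>w$, every risk-neutral optimal price for unit $j$ is at most $1-z_j-w\delta/2$.
- **F.3.** For $s\le w$, offset $a$ has regret $\varepsilon\bigl(\max_{a'\in A_j}g_{s,j}a'-g_{s,j}a\bigr)$, up to an error of $K\varepsilon^2$.

Every pattern, and every history within the first $w$ periods, has $\mathbb P_0$-probability at least $T^{-w}$. Let $\beta=\mathbb P_0(\mathcal E)$. There are $\binom wC\ge C^C$ patterns in $\mathcal E$, each with probability between $\frac12\prod_jz_j$ and $\prod_jz_j$. Positive weight requires $4n$ sales in the first $5n$ periods, so at most $2^{5n}w^8$ patterns have $\kappa>0$. Consequently,

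$$\tfrac12T^{-w}\le1-\alpha\le\beta\,2^{5n+1}C^{16-C}\le\frac{\beta\delta^2}{8C}. \tag{5}$$

By (1) and (2), we have $\alpha\cdot\mathrm{OPT}=V_{T,C}-(1-\alpha)\eta_1-\min_{\pi,\eta}\Lambda(\pi,\eta)$, where

$$\Lambda(\pi,\eta)=\mathbb E\sum\rho+\mathbb E(R-\eta)^++(1-\alpha)(\eta-\eta_1).$$

#### S.5.2 Optimal policies stay in the clusters

By F.1 and F.2, a risk-neutral optimal policy has $R\le\eta_1+K\varepsilon$. Taking $\eta=\eta_1$ shows that $\min\Lambda\le K\varepsilon$.

Let $\pi$ be CVaR-optimal, with a minimizing $\eta\in[0,C]$. Let $\mathcal D$ be the set of patterns along which $\pi$ posts a price outside the current unit's cluster in some period $s\le w$. Up to the first such period, the sales process can be coupled with $\mathbb P_0$ so that the two disagree with probability at most $K\varepsilon$. Patterns in $\mathcal E\setminus\mathcal D$ yield $R\ge\eta_1$. Thus

$$\Lambda\ge\delta^2\,\mathbb P_0(\mathcal D)+(\beta-\mathbb P_0(\mathcal D))^+(\eta_1-\eta)^++(1-\alpha)(\eta-\eta_1)-K\varepsilon .$$

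If $\mathbb P_0(\mathcal D)\ge\beta/2$, then (5) gives $\Lambda\ge\beta\delta^2/4-K\varepsilon$, which contradicts $\Lambda\le K\varepsilon$. So $\mathbb P_0(\mathcal D)<\beta/2$. Since $\beta/2\ge2(1-\alpha)$, we obtain

$$\delta^2\,\mathbb P_0(\mathcal D)+(1-\alpha)|\eta-\eta_1|\le K\varepsilon .$$

Hence $\mathcal D$ is empty, and $\eta=\eta_1+\varepsilon y$ with $|y|\le K$.

#### S.5.3 The first-order objective

Consider any policy with $\mathcal D=\emptyset$ and any $|y|\le K$. Let $a_H$ be the policy's offset at history $H$, and let $(s,j)$ be the state of $H$. Sums over $H$ run over the histories with $s\le w$ and stock left. Define

$$L(\pi,y)=\sum_H\mathbb P_0(H)\Bigl(\max_{a\in A_j}g_{s,j}a-g_{s,j}a_H\Bigr)+\mathbb E_0\bigl[1_{\mathcal E}(S-y)^+\bigr]+(1-\alpha)y .$$

On $\mathcal E$, revenue is $\eta_1+\varepsilon S$. The coupling error $K\varepsilon$ multiplies only terms of size at most $K\varepsilon$. With F.3, this gives

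$$\Lambda(\pi,\eta_1+\varepsilon y)\ge\varepsilon L(\pi,y)-K\varepsilon^2. \tag{6}$$

We have dropped only the regrets after period $w$ and the excess revenue outside $\mathcal E$. If $\pi$ is risk-neutral optimal after period $w$, both vanish, because F.2 gives $R\le\eta_1-w\delta/2+K\varepsilon$ outside $\mathcal E$. For such policies,

$$\Lambda(\pi,\eta_1+\varepsilon y)\le\varepsilon L(\pi,y)+K\varepsilon^2. \tag{7}$$

Write $1_{\mathcal E}(S-y)^+=\kappa(S-y)+\Gamma$. Then $\Gamma=0$ outside $\mathcal E$, and on $\mathcal E$,

$$\Gamma=\begin{cases}(S-y)^+&\text{if late},\\ \tfrac12|S-y|&\text{if unflagged},\\ (y-S)^+&\text{if early but not late}.\end{cases}$$

We have $\mathbb E_0\kappa=1-\alpha$ and $\mathbb E_0[\kappa S]=\sum_H\mathbb P_0(H)z_jk_Ha_H$. With $\nu_H=g_{s,j}-z_jk_H$, it follows that

$$L(\pi,y)=L^*+\sum_H\mathbb P_0(H)\Bigl(\max_{a\in A_j}\nu_Ha-\nu_Ha_H\Bigr)+\mathbb E_0\Gamma, \tag{8}$$

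where

$$L^*=\sum_H\mathbb P_0(H)\Bigl(\max_{a\in A_j}g_{s,j}a-\max_{a\in A_j}\nu_Ha\Bigr).$$

All terms after $L^*$ in (8) are nonnegative. The constant $L^*$ is computable in polynomial time by grouping histories according to state and flags.

For chance and guard units, Lemma 2(c) and $k_H\le b$ show that $\nu_H$ has the sign of $g_{s,j}$ and that $|\nu_H|\ge\delta/4$. For these units, maximizing $\nu_Ha$ is exactly the threshold rule.

#### S.5.4 The two cases

Suppose that the seller can win. Use a winning strategy at the unflagged histories in the states $(5i-1,4i-1)$. Maximize $\nu_Ha$ at all other histories with $s\le w$, and price risk-neutrally afterwards. Let $y$ be $S_0$ plus the constant total. Then $S_0\le y<S_0+M$, so (4) gives $\Gamma=0$. By Lemma 2(d) and (8),

$$L\le L^*+n\tau M=L^*+\gamma/4 .$$

Now consider a policy with $\mathcal D=\emptyset$ that does not define a winning strategy. If it violates the threshold rule somewhere, the sum in (8) is at least $T^{-w}\delta/4=\gamma$. Otherwise, two unflagged patterns in $\mathcal E$ have values of $S$ that differ by at least 1. Then $\mathbb E_0\Gamma\ge T^{-w}/2$ for every $y$. In both cases,

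$$L\ge L^*+\gamma .$$

Together with (6) and (7), these bounds prove the lemma for

$$v=\frac{V_{T,C}-(1-\alpha)\eta_1-\varepsilon(L^*+\gamma/2)}{\alpha},\qquad \omega=\frac{\varepsilon\gamma}{5}.$$

The list has at most $1/h+8C+\sum_i|B_i|$ prices. Each has length polynomial in $n$ and $\log M$, so the reduction takes polynomial time. ∎

### S.6 Proof of Proposition 2

Part (a) and the first claim of (b) follow from Proposition 1 and Lemmas 1 and 3.

For the second claim of (b), suppose that a polynomial-time optimal pricing rule exists. Given a quantified formula, build one instance for it and one for its negation. The negation has the quantifiers exchanged and is brought into 3-CNF with additional innermost existential variables.

Fix $(e_0,e_1)=(0,1)$ in both games. Querying the rule at unflagged histories gives a polynomial-time strategy for the existential player of each formula. If the rule returns a price outside the cluster, we read it as offset 0.

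Play the two strategies against each other on the original variables. By Lemma 3 and Section S.2, the strategy that belongs to the true formula wins against every opponent. The resulting assignment therefore satisfies the original clauses exactly if the original formula is true. Hence P = PSPACE.

For (c), ETH and the sparsification lemma give a constant $c_2>0$ such that 3-SAT with $p$ clauses cannot be solved in time $O(2^{c_2p})$ (Impagliazzo et al. 2001). For such a formula, the game of Section S.2 has at most $8p$ seller's bits, all of which follow nature's two bits.

Fix $n=(C-8)/4$. Place $e_0$ in round 1 and $e_1$ in round 2. Divide the seller's bits evenly among rounds $2,\dots,n$, and let $B_i$ be the set of subset sums of the coefficients in round $i$. Since $\log M=O(p)$, Lemma 3 gives an instance with capacity $C$ and

$$N\le2^{8p/(n-1)}\,\mathrm{poly}(p).$$

An $O(N^{\chi C})$ algorithm would thus solve 3-SAT in time $2^{(40\chi+O(1/n))p}\,\mathrm{poly}(p)$, including the reduction. For $\chi=c_2/80$ and large $n$, this is impossible. ∎

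### S.7 Proof of Proposition 3

Use the instance of Section 5.4 for $a_i=2^{i-1}$ and $B_i=\{0\}$. Put $Y_{s,j}(\lambda)=V_{t,c}-U_{t,c}(1-\lambda)$. Recursion (3) becomes

$$Y_{s,j}(\lambda)=\min_r\{\rho_{s,j}(1-r)+G_r(\lambda)\},$$

where

$$G_r(\lambda)=\max\bigl\{q\,(r\lambda_1+Y_{s+1,j+1}(\lambda_1))+(1-q)\,Y_{s+1,j}(\lambda_0)\bigr\}.$$

The maximum is over $\lambda_0,\lambda_1\in[0,1]$ with $q\lambda_1+(1-q)\lambda_0=\lambda$.

By induction, all these functions are concave and piecewise linear, vanish at 0, and have slopes in $[0,c]$. The maximum is a continuous knapsack problem. The slopes of $G_r$ are therefore those of $Y_{s+1,j}$ together with those of $Y_{s+1,j+1}$ increased by $r$, arranged in decreasing order.

Fix a risk-neutral optimal policy. Let $r^*$ be its price in state $(s,j)$ and $R$ its revenue from that state onward. Another induction gives, for all real $\eta$,

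$$Y_{s,j}(\lambda)\le G_{r^*}(\lambda)\le\lambda\eta+\mathbb E(R-\eta)^+ . \tag{9}$$

In the induction step, apply the bound with $\eta-r^*$ after a sale and with $\eta$ otherwise.

Now let $s\le w$ and $j\le4n$. We show that every slope of $G_{r^*}$ that is at least $\eta_j$ is also a slope of $Y_{s,j}$.

**These slopes occur within $[0,2b]$.** By F.1 and F.2, always $R\le\eta_j+\delta$, and $R\le\eta_j-\delta$ except with probability at most $b$. So (9) gives $G_{r^*}(\lambda)\le\lambda(\eta_j-\delta)+2\delta b$. If all slopes on $[0,\lambda]$ are at least $\eta_j$, then $G_{r^*}(\lambda)\ge\lambda\eta_j$, and hence $\lambda\le2b$.

**On $[0,2b]$, we have $Y_{s,j}=G_{r^*}$.** A price outside the cluster has regret at least $\delta^2\ge2bC\ge G_{r^*}(\lambda)$, so it cannot do better.

Suppose that the cluster has a second price $r$, at distance $\varepsilon a$ from $r^*$. By Lemma 2(c) and F.3, its regret is at least $\varepsilon a\delta/4$. For both prices, $\lambda\le\min(q,1-q)$, so

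$$G_r(\lambda)=\max_{0\le u\le\lambda}\Bigl\{ru+q\,Y_{s+1,j+1}\Bigl(\frac uq\Bigr)+(1-q)\,Y_{s+1,j}\Bigl(\frac{\lambda-u}{1-q}\Bigr)\Bigr\}.$$

A concave nondecreasing function $Y$ with $Y(0)=0$ satisfies $q'Y(u/q')\ge\min(1,q'/q)\,qY(u/q)$. Passing from $r^*$ to $r$ changes $q$ and $1-q$ by factors within $1\pm\varepsilon aT$. Thus

$$G_r(\lambda)\ge(1-\varepsilon aT)\,G_{r^*}(\lambda)\ge G_{r^*}(\lambda)-2\varepsilon aTbC .$$

Since $2TbC\le\delta/4$, the second price cannot do better either.

**Counting slopes.** For buffer units and $s\le w$, the price $1-z_j$ is the only one with zero regret. The initial slope of $Y_{s,j}$ is therefore at least $1-z_j$ plus that of $Y_{s+1,j+1}$. Hence the initial slope $\zeta$ of $Y_{5n+1,4n+1}$ is at least $\eta_{4n+1}$.

Follow an unflagged history backward from state $(5n+1,4n+1)$ to $(1,1)$. The slope $\zeta$ increases by $r^*\ge1-z_j$ at each sale and is unchanged at each non-sale. It thus remains at least $\eta_j$ and survives every step. By Lemma 2(c) and F.3, the prices $r^*$ obey the threshold rule. By (4), $Y_{1,1}$ therefore has the slopes

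$$\zeta+\sum_{j\le4n}(1-z_j)+\varepsilon(S_0+l),\qquad l=0,1,\dots,2^n-1 .$$

These are also slopes of $U_{T,C}$. ∎
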